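# Direct Convergence Proof for Sample-Based Neural Approximation of Probabilistic Constrained Programs

Claude

*Autonomous unpublished manuscript*

***Abstract*—This article gives a short proof of the convergence theorem of Shen, Ouyang, Yang, and Zhuang, in which a probabilistic constraint is replaced by a neural network fitted to its empirical quantile. The decision set is compact, the cost and constraint are continuous in the decision, and some optimal solution is a limit of strictly feasible points. The optimal values and solutions then converge with probability one as the number of independent samples grows and the uniform fitting error vanishes. The proof uses only the strong law of large numbers for Bernoulli variables and one finite cover. It needs neither a density nor convergence of the empirical quantile. For continuous, strictly increasing distribution functions, the same lemma also proves uniform convergence of the networks to the true quantile.**

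***Index Terms*—Consistency, finite cover, neural network model, probabilistic constraints, quantile function.**

## I. Introduction

A probabilistic constrained program (PCP) minimizes a cost over the decisions that satisfy a random constraint with a prescribed probability [1]. This probability can rarely be computed, so it is usually replaced by a condition on samples. The scenario approach enforces every sampled constraint [2], whereas the sample average approach enforces a prescribed fraction of them [3].

Convergence of the sample average approach is usually proved in two stages. A limit theorem is first established for the random constraint function, and its consequences for minimizers are then extracted through sequences. Pagnoncelli, Ahmed, and Shapiro [4] base the first stage on the epigraphical law of large numbers of Artstein and Wets [5]. An epigraphical law is also used in the recent work of Tian and Royset [6]. Peña-Ordieres, Luedtke, and Wächter [7, Ths. 3.4 and 3.5] treat a smoothed quantile constraint through a uniform law of large numbers. Uniform convergence of empirical quantiles is studied in [8, Sec. 5.1].

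Shen, Ouyang, Yang, and Zhuang [9] fit a sigmoid network to the empirical quantile. Their main result [9, Th. 2] is the almost sure convergence of the resulting optimal values and solution sets. Their first stage [9, Th. 1] appeals to asymptotic normality at a fixed decision, which does not by itself give almost sure convergence uniformly over decisions. Their second stage, like that of [7], combines cluster points, a diagonal sequence, and a reference to [10, Th. 5.3].

This article proves the main result in one stage. Every nonoptimal decision is either infeasible or too expensive. In both cases, the empirical frequency of a single event excludes approximate minimizers from a whole neighborhood of that decision, and a finite cover finishes the proof. Excluding neighborhoods in this way is the idea of Wald's consistency proof for maximum likelihood [11], and similar covers underlie the uniform laws mentioned above. The contribution here is to apply the idea directly to the constrained program, so that no limit theorem for functions is needed.

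Section II states the problem. Section III defines the approximation and proves the results, with Theorems 1 and 2 numbered as in [9]. The proof of the main result, Theorem 2, depends only on Lemma 1. Section IV compares it with earlier proofs, and Section V concludes.

## II. Problem Formulation

The program under study is

$$
\min_{u\in\mathcal U} J(u)\quad\text{s.t.}\quad P\{\bar h(u,\delta)\le 0\}\ge 1-\alpha, \tag{1}
$$

where $\alpha\in(0,1)$ and $P$ is the law of the uncertain parameter $\delta\in\Delta$. Joint constraints $h_j\le0$, $j=1,\dots,n_h$, are included by taking $\bar h=\max_j h_j$. The following conditions, all assumed in [9], hold throughout.

1) The set $\mathcal U\subset\mathbb R^{n_u}$ is nonempty and compact, and $J$ is continuous.
2) The real-valued function $\bar h(u,\delta)$ is continuous in $u$ and measurable in $\delta$.
3) The samples $\delta_1,\delta_2,\dots$ are independent with law $P$.

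Let $J^*$ and $A$ be the optimal value and solution set of (1). Neighborhoods are open relative to $\mathcal U$. We write $\|H\|_\infty=\sup_{\mathcal U}|H|$ and $\mathbb D(B,A)=\sup_{u\in B}\operatorname{dist}(u,A)$, and abbreviate "with probability one" to w.p.1.

## III. Neural Approximation Approach

### A. Reformulation by the Quantile Function

Let $P_N$ be the empirical law of $\delta_1,\dots,\delta_N$, and put $P_\infty=P$. For $1\le N\le\infty$, define

$$
Q_N(u)=\inf\{t\in\mathbb R: P_N\{\bar h(u,\delta)\le t\}\ge1-\alpha\}. \tag{2}
$$

Thus $Q:=Q_\infty$ is the true quantile, and the constraint in (1) is $Q(u)\le0$. Replacing $Q$ by a function $H:\mathcal U\to\mathbb R$ gives

$$
\min_{u\in\mathcal U}J(u)\quad\text{s.t.}\quad H(u)\le0. \tag{3}
$$

Let $J_H$ be the infimum in (3), with $\inf\emptyset=+\infty$, and let $A_H$ be its set of minimizers.

### B. Neural Approximation of the Empirical Quantile

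The functions used in [9] are the networks

$$
\hat H_S(u)=\sum_{i=1}^S\beta_i\,g(u,a_i,b_i),\qquad g(u,a,b)=\frac1{1+e^{-a^Tu+b}}. \tag{4}
$$

Call a sequence of continuous functions $H_k$, such as networks (4), *fitted* if

$$
\|H_k-Q_{N_k}\|_\infty\to0\quad\text{for some }N_k\to\infty. \tag{5}
$$

The functions may depend on the samples in any way, and $N_k=\infty$ is allowed.

*Remark 1:* Condition (5) makes explicit the limit in [9, Th. 2], whose proof selects networks for which the error bounds in [9, (19) and (20)] vanish. Allowing $N_k=\infty$ covers errors measured against either the empirical or the true quantile. Some fitting condition is necessary, since a network of any width can be identically zero. As in [9], it is not proved that a particular training algorithm achieves (5).

Fitted networks always exist. This is a case of universal approximation [12]. For completeness, we include the standard argument through exponentials (compare [13], [14]).

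*Proposition 1:* For every sample of finite size $N$ and every $\eta>0$, some network (4) satisfies $\|\hat H_S-Q_N\|_\infty<\eta$.

*Proof (Proposition 1):* The function $Q_N$ is continuous, because

$$
Q_N(u)=\min_{I}\max_{i\in I}\bar h(u,\delta_i),
$$

where $I$ ranges over the subsets of $\{1,\dots,N\}$ of size $\lceil(1-\alpha)N\rceil$. The uniform closure of the networks is a linear space. It contains every function $e^{a^Tu}$, as is seen by letting $b\to\infty$ in

$$
0\le e^{a^Tu}-e^bg(u,a,b)\le e^{-b}e^{2a^Tu}.
$$

These exponentials span an algebra that contains the constants and separates points. By the Stone–Weierstrass theorem, such an algebra is dense in $C(\mathcal U)$. □

### C. Convergence Analysis

Write $F(t,u)=P\{\bar h(u,\delta)\le t\}$.

*Assumption 1:* For every $u\in\mathcal U$, the function $F(\cdot,u)$ is continuous and strictly increasing.

*Assumption 2:* Some $u^*\in A$ is a limit of points $v\in\mathcal U$ with $F(0,v)>1-\alpha$.

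*Remark 2:* Assumption 2 is that of [9]. Assumption 1 is weaker than its counterpart there, which requires a positive continuous density. Since $F(\cdot,v)$ and $J$ are continuous, the two assumptions imply the following strict feasibility condition.

> **(S)** The set $A$ is nonempty, and for every $c>J^*$ there is $v\in\mathcal U$ with $J(v)<c$ and $P\{\bar h(v,\delta)<0\}>1-\alpha$.

The next definition abbreviates "for all large samples and all close fits."

*Definition 1:* A property of functions $H:\mathcal U\to\mathbb R$ holds *eventually* if there are a nonrandom $\eta>0$ and, w.p.1, a finite sample-dependent $N_0$ such that the property holds whenever

$$
\|H-Q_N\|_\infty<\eta\quad\text{for some }N\text{ with }N_0\le N\le\infty.
$$

*Remark 3:* If finitely many properties hold eventually, so does their conjunction: take the smallest $\eta$ and the largest $N_0$. If countably many hold eventually, then on a single event of probability one, every fitted sequence has each of them from some index onward.

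*Lemma 1:* Let $u\in\mathcal U$ and $t\in\mathbb R$.

a) If $P\{\bar h(u,\delta)>t\}>\alpha$, then $u$ has a nonrandom neighborhood $V$ such that, eventually, $H>t$ throughout $V$.

b) If $P\{\bar h(u,\delta)<t\}>1-\alpha$, then $u$ has a nonrandom neighborhood $V$ such that, eventually, $H<t$ throughout $V$.

*Proof (Lemma 1):* For a), put $V_m=\{v\in\mathcal U:\|v-u\|<1/m\}$ and

$$
E_m=\{\delta:\ \bar h(v,\delta)\ge t+1/m\ \text{ for all }v\in V_m\}. \tag{6}
$$

By continuity in $v$, it suffices to test (6) on a countable dense subset of $V_m$, so $E_m$ is measurable. Again by continuity, the events $E_m$ increase to $\{\bar h(u,\delta)>t\}$. Fix $m$ with $P(E_m)>\alpha$.

By the strong law of large numbers, w.p.1 we have $P_N(E_m)>\alpha$ for all large $N$, including $N=\infty$. By (2), this inequality forces $Q_N\ge t+1/m$ on $V_m$. Take $V=V_m$ and $\eta=1/m$.

For b), replace the inequality in (6) by $\bar h(v,\delta)\le t-1/m$ and fix $m$ with $P(E_m)>1-\alpha$. Then $P_N(E_m)>1-\alpha$ forces $Q_N\le t-1/m$ on $V_m$, and the same choices of $V$ and $\eta$ work. □

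The lemma first gives the approximation result [9, Th. 1], which is not used afterward.

*Theorem 1:* Under Assumption 1, w.p.1 every fitted sequence converges to $Q$ uniformly on $\mathcal U$, and hence on each compact subset. In particular, this holds for the networks given by Proposition 1 with $\eta=1/N$.

*Proof (Theorem 1):* Fix $\epsilon>0$ and $u\in\mathcal U$. By (2) and strict monotonicity,

$$
F(Q(u)-\epsilon,u)<1-\alpha<F(Q(u)+\epsilon/2,u).
$$

Apply Lemma 1a) with $t=Q(u)-\epsilon$ and Lemma 1b) with $t=Q(u)+\epsilon$. This gives a neighborhood $V$ of $u$ on which, eventually, $|H-Q(u)|<\epsilon$. Taking $N=\infty$ shows that $H=Q$ satisfies the same bound. Hence, eventually, $|H-Q|<2\epsilon$ on $V$.

Finitely many such neighborhoods cover $\mathcal U$, so $\|H-Q\|_\infty\le2\epsilon$ eventually. Apply Remark 3 with $\epsilon=1,1/2,1/3,\dots$ □

We now prove the main result.

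*Theorem 2:* Suppose that Assumptions 1 and 2 hold or, more generally, that (S) holds. Then, w.p.1, every fitted sequence $H_k$ has $A_{H_k}\ne\emptyset$ for all large $k$, and

$$
J_{H_k}\to J^*,\qquad \mathbb D(A_{H_k},A)\to0. \tag{7}
$$

*Proof (Theorem 2):* For each $c>J^*$, apply Lemma 1b) with $t=0$ at the point $v$ given by (S). That point is eventually feasible for (3), so

$$
J_H<c\quad\text{eventually}. \tag{8}
$$

Every $u\in\mathcal U\setminus A$ has a neighborhood that is eventually disjoint from $A_H$. There are two cases.

1) If $u$ is infeasible for (1), then $P\{\bar h(u,\delta)>0\}>\alpha$. Lemma 1a) gives a neighborhood on which, eventually, $H>0$.
2) If $u$ is feasible, choose $c$ with $J^*<c<J(u)$. By (8), the neighborhood $\{J>c\}$ works.

Fix $\epsilon>0$. The set

$$
W_\epsilon=\{u\in\mathcal U:\operatorname{dist}(u,A)<\epsilon,\ |J(u)-J^*|<\epsilon\}
$$

is open and contains $A$, so finitely many of these neighborhoods cover the compact set $\mathcal U\setminus W_\epsilon$. Together with (8), this shows that eventually (3) is feasible and $A_H\subseteq W_\epsilon$.

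If $H$ is also continuous, the feasible set of (3) is compact and the minimum is attained. Therefore,

$$
A_H\neq\emptyset,\qquad |J_H-J^*|<\epsilon,\qquad \mathbb D(A_H,A)\le\epsilon. \tag{9}
$$

Apply Remark 3 with $\epsilon=1,1/2,1/3,\dots$ □

For networks (4), the quantities $J_H$ and $A_H$ are the $J_N^S$ and $A_N^S$ of [9], so (7) is the full conclusion of [9, Th. 2].

The proof also yields a finite-sample statement, in the spirit of the exponential bounds of [3]. We use Hoeffding's inequality [15] in the following form: for every event $E$ and every $\gamma>0$,

$$
\Pr\{P_N(E)\le P(E)-\gamma\}\le e^{-2N\gamma^2}. \tag{10}
$$

*Corollary 1:* Suppose that (S) holds, and let $\epsilon>0$. There are constants $\eta,\gamma,L>0$, depending on the problem and on $\epsilon$, with the following property. For each finite $N$, outside an event of probability at most $Le^{-2N\gamma^2}$, every continuous $H$ with $\|H-Q_N\|_\infty<\eta$ satisfies (9).

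*Proof (Corollary 1):* Once the finite cover is chosen, (9) rests on finitely many applications of Lemma 1, say $L$. The $j$th application uses the sample only through one inequality $P_N(E^{(j)})>p_j$, where $p_j\in\{\alpha,1-\alpha\}$ and $P(E^{(j)})>p_j$. Let $\eta$ be the smallest of the $L$ fitting tolerances, and let $\gamma=\min_j(P(E^{(j)})-p_j)$. Apply (10) and a union bound. □

These bounds are summable in $N$. By the Borel–Cantelli lemma, Theorem 2 therefore remains valid if a fresh sample is drawn for each $N$.

## IV. Comparison and Discussion

Table I lists the ingredients of the closest proofs. The results of [4] and [7] concern the plain and smoothed sample average programs, respectively, and would need an additional step to accommodate a fitting error in the quantile.

**TABLE I. Ingredients of the Convergence Proofs**

| Proof | Probabilistic input | Intermediate limit theorem | Passage to minimizers |
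|---|---|---|---|
| [4] | Epigraphical law of large numbers | Epiconvergence of violation probabilities | Sequential upper and lower bounds |
| [7] | Uniform law of large numbers | Uniform convergence of smoothed probabilities | Cluster points, diagonal sequence, [10, Th. 5.3] |
| [9] | Asymptotic expansion of sample quantiles | Uniform convergence of networks | Cluster points, diagonal sequence, [10, Th. 5.3] |
| Theorem 2 | Strong law for Bernoulli variables | None | One finite cover, giving values and solutions together |

The proof of Theorem 2 does not establish convergence of the quantiles implicitly, since it applies even when that convergence fails. For example, take

$$
\mathcal U=[-1,1],\qquad J(u)=-u,\qquad \bar h(u,\delta)=u\delta,\qquad \alpha=1/2,
$$

with $\delta$ uniform on $\{1,2\}$. Then $A=\{0\}$, and (S) holds because $\bar h(v,\delta)<0$ for every $v<0$. However, $Q_N(1)$ equals $1$ when at least half of the samples equal $1$, and equals $2$ otherwise. By recurrence of the simple random walk, both cases occur infinitely often w.p.1. Thus, Theorem 2 holds although $Q_N$ does not even converge pointwise.

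## V. Conclusion

The convergence theorem of [9] has been derived from the strong law for Bernoulli variables and one finite cover of nonoptimal decisions. For a compact decision set, continuous problem data, independent samples, and vanishing uniform fitting error, the strict feasibility condition (S) is the only further hypothesis. The same argument gives an exponential finite-sample bound and, under Assumption 1, uniform convergence of the networks.
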